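\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\enspace}

\title{Logarithmically Many Evaluations Suffice for\\
Optimal Regret in Online Submodular Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal regret for online submodular minimization on $n$ elements is
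$\Theta(\sqrt{nT})$, and known algorithms attain it by evaluating each loss at
$\Omega(n)$ sets. We show that $\Theta(\log n)$ sequential evaluations per round
are necessary and sufficient. More generally, with $k\ge2$ evaluations per round
the minimax regret is of order $\min\{T,\sqrt{nT(1+n2^{-\Theta(k)})}\}$, where the
previous upper bound was $O(n\sqrt{T/k})$. We also show that minimizing the mean of
a random bounded submodular function to error $\varepsilon$ takes
$\Theta(n\log n/\varepsilon^2)$ evaluations, down from $O(n^2/\varepsilon^2)$.
The upper bounds rest on an unbiased estimator of the Lov\'asz gradient that has
constant second moment, uses $O(\log n)$ evaluations, and needs no preprocessing.
It is built from the way the gradient changes under a random switch of Lov\'asz cell.
\end{abstract}

\section{Introduction}

A learner that repeatedly selects a subset often has access to its losses only
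through an expensive procedure. An operator may replay a day's demand against a
candidate set of facilities, and an analyst may score a candidate set of features on
a fresh batch of data. Each round brings a new loss function, and every value of it
costs one more run. The learner would like to have small \emph{regret} against the
best fixed subset while asking for few values.

For bounded submodular losses on $n$ elements, Hazan and Kale~\cite{HK} obtain the
optimal regret $O(\sqrt{nT})$ by gradient descent on the Lov\'asz extension. A gradient
costs $n+1$ evaluations. Ito~\cite{Ito} studied what can be done with only $k\ge2$
values of each loss. For stochastic losses he proved an optimization error of
$O(n/\sqrt{kT})$ and a lower bound of $\Omega(n/\sqrt{2^kT}+\sqrt{n/T})$. These agree
when $k$ is constant or of order $n$. At $k=\log_2n$ they differ by a factor of
$\sqrt{n/\log n}$. Ito requests the $k$ values in one batch, but to our knowledge
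no better upper bound was known even for an ordinary value oracle, which answers one
query at a time. The number of oracle calls needed per round could thus have been
logarithmic or linear in $n$.

We settle this question for the value oracle. A related view appears in
Li et al.~\cite{Li}: the Lov\'asz cells form a fixed partition, a loss is described
on each cell by its values on one chain, and the cost of learning should be charged to
switches between cells. They use this view to study regret under full information.
We save evaluations by switching cells on purpose. Our proofs do not
depend on their theorems.

The main observation is that the unstable part of the gradient is easy to sample.
Moving a set of elements to the front of the order can only raise their gradient
coordinates, and a vector of one sign can be sampled by bisection. After two random
switches of this kind, what remains is bounded in \emph{all} cells by a single vector
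of constant expected $\ell_1$ norm. Its large coordinates can then be located by
random group tests.

Our contributions are as follows.
\begin{itemize}
\item We construct an unbiased estimator of the Lov\'asz gradient with constant second
moment from $O(\log n)$ evaluations in the worst case (Theorem~\ref{thm:sampler}).
\item We determine the minimax regret for every budget $k\ge2$, up to constant factors
and the constant multiplying $k$. Ito's exponential dependence on $k$ is the correct
one for a value oracle (Corollary~\ref{cor:tight}).
\item We determine the total evaluation complexity of stochastic submodular
minimization up to a constant factor (Theorem~\ref{thm:stoch}).
\item We show that Ito's upper bound is also not optimal when the values must be
requested in one batch (Theorem~\ref{thm:batch}). The exact rate in that model remains open.
\end{itemize}

\section{Problem Setup and Preliminary Background}

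\paragraph{Submodular Functions.}
Let $V=[n]$ and $d=\lceil\log_2n\rceil$; regret and complexity bounds assume $n\ge2$.
For $f\colon2^V\to\R$ write $\partial_if(X)=f(X\cup\{i\})-f(X\setminus\{i\})$.
The function is \emph{submodular} if every $\partial_if$ is nonincreasing in $X$, and
\emph{monotone} if every $\partial_if$ is nonnegative. For disjoint $B,M\subseteq V$,
the \emph{minor} $Z\mapsto f(B\cup Z)-f(B)$ on $2^M$ inherits submodularity.
We write $a(Z)=\sum_{i\in Z}a_i$ for a vector $a$, and $\mathbf e_i$ for a unit vector.
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\paragraph{Lov\'asz Cells.}
A permutation $\pi$ has the chain $C_j=\{\pi(1),\dots,\pi(j)\}$, $0\le j\le n$, and
the cell $\{x:x_{\pi(1)}\ge\dots\ge x_{\pi(n)}\}$. The \emph{gradient} of a set
function $f$ on this cell is the vector $g^\pi=g^\pi(f)$ with
$g^\pi_{\pi(j)}=f(C_j)-f(C_{j-1})$. It is linear in $f$. Let $\pi(x)$ be a permutation
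whose cell contains $x$. For $x\in[0,1]^n$ and $\tau$ uniform on $[0,1]$,
\begin{equation}\label{eq:round}
\E f(\{i:x_i>\tau\})=f(\emptyset)+\inner{g^{\pi(x)}}{x}.
\end{equation}
If $f$ is submodular, then for all $\pi$, $S\subseteq V$ and $y\in\R^n$~\cite{Edmonds,Lovasz},
\begin{equation}\label{eq:greedy}
g^\pi(S)\le f(S)-f(\emptyset),\qquad \inner{g^\pi}{y}\le\inner{g^{\pi(y)}}{y}.
\end{equation}

\paragraph{Online Protocol.}
An adversary fixes submodular functions $f_1,\dots,f_T\colon2^V\to[0,1]$. In round $t$
the learner chooses $S_t$ and then evaluates $f_t$ at no more than $k$ sets. Each query
may depend on the earlier answers. The learner receives no other feedback. Its regret is
\[
\Reg_T=\max_{S\subseteq V}\Reg_T(S),\qquad
\Reg_T(S)=\E\sum_{t=1}^T\bigl(f_t(S_t)-f_t(S)\bigr),
\]
and $\Reg_T^\star(n,k)$ denotes the minimax value of $\Reg_T$.

\paragraph{Stochastic Protocol.}
Here $f_1,f_2,\ldots\colon2^V\to[0,1]$ are i.i.d.\ submodular functions with mean $F$.
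An algorithm may evaluate any sample at any set, in any order, and may return to old
samples. It has error $\varepsilon$ if its output $S$ satisfies
$\E F(S)\le\min F+\varepsilon$. Its cost is its worst-case number of evaluations.

\section{Random Cell Switches Expose the Gradient}

Two values on the chain give the sum of $g^\pi$ over an interval of the order. This is
not enough to find a large coordinate, because neighboring coordinates can cancel.
We first split $f$ into parts in which cancellation is absent or unlikely. We then sample
each part and pass the result to multiplicative weights. The proofs are in
Appendices~\ref{app:structure} and~\ref{app:upper}.

\subsection{Separating the Unstable and Stable Parts}

\begin{definition}[Gradient size and envelope]
For a set function $f$, let
\[
\nu(f)=\max_\pi\norm{g^\pi}_1,\qquad
\alpha_i(f)=\max_\pi|g_i^\pi|=\max_X|\partial_if(X)|,\qquad
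L(f)=\sum_i\alpha_i(f).
\]
\end{definition}

A submodular function with values in an interval of length one has $\nu\le2$
(Lemma~\ref{lem:size}). The envelope $L$ can be much larger, since the gradient may
move its mass when the cell changes. For $f(X)=\one[X\ne\emptyset]$ we have $\nu=1$ and $L=n$.

Assign each element independently and uniformly to one of four classes $V_1,\dots,V_4$.
Pair class $1$ with $2$ and class $3$ with $4$, and let $\bar c$ be the partner of $c$. Define
\begin{align*}
h_c(Z)&=f(V_{\bar c}\cup Z)-f(V_{\bar c})\quad(Z\subseteq V_c),
& w(X)&=\textstyle\sum_{c=1}^4h_c(X\cap V_c),\\
u(X)&=f\bigl(X\cap(V_1\cup V_2)\bigr)+f\bigl(X\cap(V_3\cup V_4)\bigr),
& P&=u-f,\qquad Q=u-w.
\end{align*}
These functions record cell switches. For $i\in V_1$, the coordinate $g_i^\pi(P)$ is the
increase in $g_i^\pi(f)$ when $V_1\cup V_2$ is moved to the front of $\pi$. The coordinate
$g_i^\pi(Q)$ is the decrease when $V_2$ is then moved ahead of $V_1$.

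\begin{proposition}[Cell-switch decomposition]\label{prop:decomp}
Let $f$ be submodular with $\nu=\nu(f)>0$. Then $f=w+Q-P$, and:
\begin{enumerate}
\item[(a)] $P$ and $Q$ are monotone, with $P(V)-P(\emptyset)\le\nu$ and
$Q(V)-Q(\emptyset)\le4\nu$;
\item[(b)] $\E\exp\bigl(L(h_c)/(6\nu)\bigr)\le2$ for each $c$.
\end{enumerate}
\end{proposition}

\paragraph{Relation to Existing Gradient Samplers.}
Fast algorithms for minimizing one fixed submodular function~\cite{CLSW,HRRS,ALS} also
sample differences of gradients by bisection. They compute a full gradient and spread
its cost over many later steps on the same function. An online learner sees each function
for only one round, so it cannot do this. Proposition~\ref{prop:decomp} removes the need
for a reference gradient.

\subsection{Sampling Each Part}\label{sec:sampling}

\paragraph{Monotone parts.}
If $P(V)=P(\emptyset)$, return $0$. Otherwise draw $\tau$ uniformly from
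$[P(\emptyset),P(V))$, find $j$ with $P(C_{j-1})\le\tau<P(C_j)$ by bisection, and return
$(P(V)-P(\emptyset))\,\mathbf e_{\pi(j)}$. The mean of this vector is $g^\pi(P)$.
We treat $Q$ in the same way.

\paragraph{Stable parts.}
Let $h=h_c$ and $M=V_c$. We test a group $Z\subseteq M$ with the statistic
\[
\varphi(Z)=\max\bigl\{|h(Z)|,\ |h(M)-h(M\setminus Z)|\bigr\}.
\]
Give each element of $M$ an independent uniform label in $\{0,1\}^d$. This defines a
complete binary tree, in which a node $z\in\{0,1\}^j$ holds the set $Z_z$ of elements whose
labels begin with $z$. The \emph{walk at scale $K$} starts at the root and repeatedly moves
to a child $z$ with probability proportional to
\[
\Phi_K(z)=\max\{K2^{-|z|},\ \varphi(Z_z)\}.
\]
At a leaf it returns a uniform element of that leaf, or nothing if the leaf is empty.
The floor $K2^{-|z|}$ keeps the walk uniform until it meets an unusually heavy group.

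We draw six independent trees, because the inverse sampling probability in one tree can
have a heavy tail. Let $p_{r,K}(i)>0$ be the probability that the walk at scale $K$ in
tree $r$ returns $i$, and put
\begin{equation}\label{eq:pbar}
\bar p(i)=\frac16\sum_{r=1}^6\ \sum_{K\in\{2,4,8,\dots\}}\frac{p_{r,K}(i)}{K}.
\end{equation}
This number is determined by the labels and by the values of $\varphi$ at the children of
the nodes on the six paths to $i$. When $\varphi\le1$, all scales $K\ge2^d$ give the same
walk, so the series has a geometric tail and can be computed exactly.

\begin{algorithm}[ht]
\caption{Cell-switch gradient sampler}\label{alg:sampler}
\begin{algorithmic}[1]
\REQUIRE Value oracle for $f$; permutation $\pi$
\STATE Draw $V_1,\dots,V_4$, which define $P$, $Q$ and $h_1,\dots,h_4$
\STATE Obtain estimates $\hat g_P,\hat g_Q$ of $g^\pi(P),g^\pi(Q)$ by bisection
\STATE Draw $c\in[4]$ uniformly, and draw six trees on $V_c$
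\STATE Draw $r\in[6]$ uniformly, and $K\in\{2,4,8,\dots\}$ with probability $1/K$
\STATE Run the walk for $h_c$ at scale $K$ in tree $r$
\STATE If it returns $i$, set $\hat g_w=4\,g_i^\pi(w)\,\mathbf e_i/\bar p(i)$; otherwise set $\hat g_w=0$
\RETURN $\hat g=\hat g_w+\hat g_Q-\hat g_P$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Logarithmic gradient sampling]\label{thm:sampler}
Let $f$ be submodular with values in an interval of length one, and let $\pi$ be any
permutation. Algorithm~\ref{alg:sampler} always makes at most $33d+24$ evaluations of $f$.
Its output has at most three nonzero coordinates and satisfies
\[
\E\hat g=g^\pi(f),\qquad \E\norm{\hat g}_2^2=O(\nu(f)).
\]
\end{theorem}

\subsection{Regret Under an Evaluation Budget}

For a smaller budget, we cut the chain into blocks of length $2^{\Theta(k)}$ and run the
sampler on one random block. Given any gradient estimator, the learner starts at
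$x_1=(s/n)\one$ for a parameter $s\in[n]$. In round $t$ it plays a random level set of
$x_t$ as in~\eqref{eq:round}, obtains an estimate $\hat g_t$ of $g^{\pi(x_t)}(f_t)$, and sets
\begin{equation}\label{eq:mw}
x_{t+1,i}=\min\{1,\ x_{t,i}\exp(-\eta\hat g_{t,i})\}.
\end{equation}

\begin{theorem}[Budget-dependent regret]\label{thm:regret}
For every $k\ge2$ and $s\in[n]$, there is a learner that makes at most $k$ evaluations
per round and satisfies, for all $S$ with $|S|\le s$,
\[
\Reg_T(S)=O\Bigl(\sqrt{s\ln(en/s)\,\bigl(1+n2^{-k/33}\bigr)\,T}\Bigr).
\]
\end{theorem}

With $s=n$ and $k\ge33\log_2n$, this is the full-information rate $O(\sqrt{nT})$.
For constant $s$, both the regret and the number of evaluations depend only
logarithmically on $n$.

\section{Lower Bounds and the Evaluation Threshold}

We now show that the dependence on $k$ has the right form, and then turn to the stochastic
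and batched protocols. The proofs are in Appendices~\ref{app:lower} and~\ref{app:batch}.

\subsection{Locating an Element Takes Logarithmically Many Evaluations}

In the hard instance, each loss depends on one hidden element and takes values in $\{0,1\}$.
A round with $k$ evaluations has at most $2^k$ outcomes, so it usually leaves many candidates
for that element. The rate below is the one obtained by Ito~\cite{Ito}. We prove it for
sequential queries, by an argument that also handles a total budget.

\begin{theorem}[Budget-dependent lower bound]\label{thm:lower}
For all $k,T\ge1$,
$\Reg_T^\star(n,k)=\Omega\bigl(\min\{T,\sqrt{nT(1+n2^{-k})}\}\bigr)$.
\end{theorem}

\begin{corollary}[Matching rate]\label{cor:tight}
There are absolute constants $c_1,c_2>0$ such that for all $k\ge2$ and $T\ge1$,
\[
c_1\min\Bigl\{T,\sqrt{nT(1+n2^{-k})}\Bigr\}\le\Reg_T^\star(n,k)\le
c_2\min\Bigl\{T,\sqrt{nT(1+n2^{-k/33})}\Bigr\}.
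\]
In particular, regret $O(\sqrt{nT})$ for all $T$ requires $k\ge\log_2n-O(1)$, and
$k\ge33\log_2n$ suffices.
\end{corollary}

\subsection{The Total Cost of Stochastic Minimization}

\begin{theorem}[Stochastic evaluation complexity]\label{thm:stoch}
For $0<\varepsilon\le1/16$, the least cost of an algorithm that has error $\varepsilon$
on every instance of the stochastic protocol is $\Theta(n\log n/\varepsilon^2)$.
If $F$ is known to have a minimizer of size at most $s$, then
$O(s\ln(en/s)\log n/\varepsilon^2)$ evaluations suffice.
\end{theorem}

The bounds of~\cite{HK,Ito} give $O(n^2/\varepsilon^2)$ evaluations for every choice of
$2\le k\le n+1$. Theorem~\ref{thm:stoch} shows that a random submodular function can be
minimized at the nearly linear cost that Axelrod, Liu and Sidford~\cite{ALS} obtained for a
fixed one. It covers averages of any number of $[0,1]$-valued submodular functions, with cost
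counted in evaluations of single summands.

\subsection{Batched Evaluations}

Bisection is unavailable when all the queries of a round must be named together. We can still
use the small envelope of a random minor, at the price of smoothing the loss.

\begin{theorem}[One batch per round]\label{thm:batch}
For every $\rho\in(0,1/2]$, there is a learner that requests one batch of
$O(\rho^{-1}\log^2(n/\rho))$ values per round and has
$\Reg_T=O\bigl(\rho T\log^2(n/\rho)+\sqrt{nT/\rho}\bigr)$.
\end{theorem}

In Ito's protocol, returning $S_t$ for a uniform $t$ therefore gives error $\varepsilon$ from
$\widetilde O(n/\varepsilon^3)$ samples with $k=\widetilde O(1/\varepsilon)$ values each.
Here $\widetilde O$ hides powers of $\log(n/\varepsilon)$. For fixed small $\varepsilon$, this
lowers the number of samples from $O(n^2/k)$ to within logarithmic factors of his $\Omega(n)$
lower bound.

\section{Conclusion}

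Two random cell switches split a submodular function into two monotone functions and a function
with a small envelope. The gradient of each part can be sampled with logarithmically many
evaluations. As a result, $\Theta(\log n)$ evaluations per round are as good as full information
for minimax regret, and stochastic submodular minimization costs
$\Theta(n\log n/\varepsilon^2)$ evaluations.

\section*{Limitations}

All evaluations of a sample must be exact values of one submodular function. Independent noise on
each query is not covered, and queried sets are not charged as losses. We have not determined the
constant multiplying $k$ in Corollary~\ref{cor:tight}, or the exact rate for batched queries. The
constants in our second-moment bound are large, and we report no experiments.

\section*{LLM Usage}

This paper was written by a language model. The proofs have not been machine-checked.

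\begin{thebibliography}{99}\small
\bibitem{AKO} A.~Andoni, R.~Krauthgamer, and K.~Onak. Streaming algorithms via precision sampling.
\emph{FOCS}, 2011.
\bibitem{ALS} B.~Axelrod, Y.~P. Liu, and A.~Sidford. Near-optimal approximate discrete and continuous
submodular function minimization. \emph{SODA}, 2020.
\bibitem{CLSW} D.~Chakrabarty, Y.~T. Lee, A.~Sidford, and S.~C. Wong. Subquadratic submodular function
minimization. \emph{STOC}, 2017.
\bibitem{DR} D.~Dubhashi and D.~Ranjan. Balls and bins: a study in negative dependence.
\emph{Random Structures \& Algorithms}, 13(2), 1998.
\bibitem{Edmonds} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In
\emph{Combinatorial Structures and Their Applications}, 1970.
\bibitem{FBS} A.~A. Farzin, P.~Braun, and I.~Shames. Bandit online submodular minimisation using
zeroth-order oracles. arXiv:2611.22130, 2026.
\bibitem{FV} V.~Feldman and J.~Vondr\'ak. Optimal bounds on approximation of submodular and XOS
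functions by juntas. \emph{SIAM Journal on Computing}, 45(3), 2016.
\bibitem{Fokkema} H.~Fokkema, D.~van der Hoeven, T.~Lattimore, and J.~J. Mayo. Online Newton method
for bandit convex optimisation. \emph{COLT}, 2024.
\bibitem{HRRS} Y.~Hamoudi, P.~Rebentrost, A.~Rosmanis, and M.~Santha. Quantum and classical algorithms
for approximate submodular function minimization. \emph{Quantum Information \& Computation}, 19, 2019.
\bibitem{HK} E.~Hazan and S.~Kale. Online submodular minimization. \emph{JMLR}, 13:2903--2922, 2012.
\bibitem{Ito} S.~Ito. Submodular function minimization with noisy evaluation oracle.
\emph{NeurIPS}, 2019.
\bibitem{JB} S.~Jegelka and J.~Bilmes. Online submodular minimization for combinatorial structures.
\emph{ICML}, 2011.
\bibitem{JP} K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications.
\emph{Annals of Statistics}, 11(1), 1983.
\bibitem{Li} Y.~Li, F.~Jiang, Y.~Feng, K.~Zheng, B.~Alomair, L.~Niu, B.~Ramasubramanian, L.~Bushnell,
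and R.~Poovendran. Polyhedral instability governs regret in online learning. arXiv:2605.13692, 2026.
\bibitem{Lovasz} L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming:
The State of the Art}, 1983.
\bibitem{MW} M.~Monemizadeh and D.~P. Woodruff. 1-pass relative-error $L_p$-sampling with
applications. \emph{SODA}, 2010.
\bibitem{VG} E.~Veach and L.~J. Guibas. Optimally combining sampling techniques for Monte Carlo
rendering. \emph{SIGGRAPH}, 1995.
\end{thebibliography}

\appendix

\section{Background and Structural Properties}\label{app:structure}

\subsection{The Size of a Gradient}

The $\ell_1$ bound in part (a) is standard; see~\cite{JB,HK}.

\begin{lemma}\label{lem:size}
Let $f$ be submodular.
\begin{enumerate}
\item[(a)] $\nu(f)=2\max f-f(\emptyset)-f(V)$, and $\max f-\min f\le\nu(f)\le2(\max f-\min f)$.
\item[(b)] Let $I_1,\dots,I_m$ partition $V$, and let $f^{(a)}$ be the minor with
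$B=I_1\cup\dots\cup I_{a-1}$ and $M=I_a$. Then $\sum_a\nu(f^{(a)})\le\nu(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part (a).} Let $S=\{i:g_i^\pi>0\}$. By~\eqref{eq:greedy},
$\norm{g^\pi}_1=2g^\pi(S)-g^\pi(V)\le2f(S)-f(\emptyset)-f(V)$. Conversely, a chain through a
maximizer of $f$ has $\norm{g^\pi}_1\ge(\max f-f(\emptyset))+(\max f-f(V))$. This proves the
identity, and hence the upper bound on $\nu$. The lower bound follows from
$f(X)\ge f(\emptyset)+f(V)-f(V\setminus X)$.

\textbf{Part (b).} Order each $I_a$ so as to attain $\nu(f^{(a)})$, and concatenate these orders.
The resulting gradient of $f$ is the concatenation of the gradients of the minors.
\end{proof}

\subsection{Random Minors Have a Small Envelope}

\begin{lemma}\label{lem:minor}
Let $f$ be submodular with $\nu=\nu(f)>0$. Place the elements independently in three sets $B,M,D$,
with $\Pr(i\in M)\le\min\{\Pr(i\in B),\Pr(i\in D)\}$ for each $i$. Then the minor
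$h(Z)=f(B\cup Z)-f(B)$ on $M$ satisfies $\E\exp(L(h)/(6\nu))\le2$.
\end{lemma}

\begin{proof}
Every marginal of $i$ in $h$ lies between $\partial_if(B\cup M)$ and $\partial_if(B)$. Hence
$L(h)\le L^++L^-$, where
\[
L^+=\sum_{i\in M}(\partial_if(B))_+,\qquad L^-=\sum_{i\in M}(-\partial_if(B\cup M))_+ .
\]
Reveal the elements in the order $1,\dots,n$, and put
$z_i=(\partial_if(B\cap[i-1]))_+/(3\nu)\in[0,1/3]$. This number is known before $i$ is placed.
Submodularity gives $L^+/(3\nu)\le\sum_{i\in M}z_i$. Also $\sum_{i\in B}z_i\le1/3$, because these
marginals are coordinates of the gradient for an order that lists $B$ first.

By convexity, $e^z+e^{-2z}\le2$ on $[0,1/3]$. Given the earlier placements, the mean of
$\exp(z_i\one[i\in M]-2z_i\one[i\in B])$ is therefore at most
\[
1+\Pr(i\in B)\,(e^{z_i}+e^{-2z_i}-2)\le1 .
\]
Thus $\E\exp(\sum_{i\in M}z_i-2\sum_{i\in B}z_i)\le1$, and so
$\E\exp(L^+/(3\nu))\le e^{2/3}<2$.

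The function $X\mapsto f(V\setminus X)$ is submodular and has the same $\nu$. Applying the argument
to it, with $D$ in place of $B$, gives the same bound for $L^-$. Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:decomp}}

The identity $f=w+Q-P$ holds by definition. Let $i\in V_c$ and $A=V_c\cup V_{\bar c}$. Then
\[
\partial_iP(X)=\partial_if(X\cap A)-\partial_if(X),\qquad
\partial_iQ(X)=\partial_if(X\cap A)-\partial_if\bigl((X\cap A)\cup V_{\bar c}\bigr),
\]
and both are nonnegative by submodularity. Moreover, by Lemma~\ref{lem:size}(a),
\begin{align*}
P(V)-P(\emptyset)&=f(V_1\cup V_2)+f(V_3\cup V_4)-f(V)-f(\emptyset)\le\nu,\\
Q(V)-Q(\emptyset)&=\textstyle\sum_cf(V_c)-f(V_1\cup V_2)-f(V_3\cup V_4)-2f(\emptyset)\le4\nu.
\end{align*}
Part (b) is Lemma~\ref{lem:minor} with $M=V_c$ and $B=V_{\bar c}$. \qed

\section{Proofs: Upper Bound}\label{app:upper}

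\subsection{The Walk Finds Each Element Often Enough}

\begin{lemma}\label{lem:walk}
Let $h$ be submodular on $M$, with $|M|\le2^d$ and $h(\emptyset)=0$. Write $\alpha_i=\alpha_i(h)$
and $L=L(h)$. For every $i$ with $\alpha_i>0$, the probability~\eqref{eq:pbar} satisfies
\[
\E[1/\bar p(i)]=O\bigl(\max\{1,L\}^2/\alpha_i\bigr),
\]
where the expectation is over the six trees.
\end{lemma}

\paragraph{Proof strategy.}
The walk follows $i$ with probability about $1/2$ per level until $i$ outweighs the rest of its node.
This happens near depth $\log_2(1/\alpha_i)$. All the later levels together lose only a constant
factor. We bound a fractional moment for one tree, and then use independence of the trees.

\begin{proof}
The extreme marginals of $i$ are $h(\{i\})$ and $h(M)-h(M\setminus\{i\})$, so
$\varphi(\{i\})=\alpha_i$. Adding an element $i'$ to $Z$ changes $\varphi(Z)$ by at most
$\alpha_{i'}$. Hence
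\begin{equation}\label{eq:test}
\varphi(Z)\le\alpha(Z),\qquad\text{and}\qquad
\varphi(Z)\ge\alpha_i-\alpha(Z\setminus\{i\})\ \text{ if }i\in Z.
\end{equation}
Let $K$ be the least power of two with $K\ge2\max\{1,L\}$, and set $\beta=\alpha/K$, so that
$\beta(M)\le1/2$. Fix one tree, write $p$ for the probability that its walk at scale $K$ returns $i$,
and condition on the label of $i$. Define:
\begin{itemize}
\item $W_j$, the $\beta$-mass of the elements other than $i$ in the depth-$j$ node containing $i$;
\item $Y_j=W_{j-1}-W_j$, the $\beta$-mass of the sibling of that node;
\item $\Lambda$, the number of elements in the leaf containing $i$;
\item $J$, the least $j\in\{0,\dots,d\}$ with $2^{-j}\le\beta_i$ and $W_j\le\beta_i/2$, or $J=d$ if
there is none.
\end{itemize}
Note that $\E W_j\le2^{-j-1}$ and $\E\Lambda\le2$.

\step{Step 1: A pathwise bound.}
The inverse probability of the correct move at depth $j$ is
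$1+\Phi_K(\text{sibling})/\Phi_K(\text{node of }i)$. By~\eqref{eq:test}, this is always at most
$2\max\{1,2^jY_j\}$. For $j>J$ the node of $i$ has $\Phi_K\ge K\beta_i/2$, so it is also at most
$1+2(2^{-j}+Y_j)/\beta_i$. If $J<d$, then
$\sum_{j>J}(2^{-j}+Y_j)\le2^{-J}+W_J\le3\beta_i/2$. In all cases,
\begin{equation}\label{eq:path}
\frac1p\le e^3\,2^J\,G\,\Lambda,\qquad\text{where }G=\prod_{j=1}^d\max\{1,2^jY_j\}.
\end{equation}

\step{Step 2: The isolation depth.}
We claim that $\Pr(J>j)\le2^{-j}/\beta_i$ for every integer $j\ge0$. This is trivial if $j\ge d$ or
$2^{-j}>\beta_i$. Otherwise $J>j$ implies $W_j>\beta_i/2$, and Markov's inequality applies.
It follows that $\Pr(2^J\beta_i>t)\le2/t$ for all $t>0$. Therefore
\begin{equation}\label{eq:depth}
\E\sqrt{2^J\beta_i}\le\int_0^\infty\min\{1,2/t^2\}\,dt<3 .
\end{equation}

\step{Step 3: Heavy siblings.}
The elements $i'\ne i$ are placed independently. Each lies in at most one of the $d$ siblings, and in
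the one at depth $j$ with probability $2^{-j}$. The indicators of such a balls-and-bins experiment are
negatively associated~\cite{JP,DR}. In particular, a product of nonnegative nondecreasing functions of
disjoint groups of these indicators has mean at most the product of the means. Thus
$\E\sqrt G\le\prod_j\E\max\{1,\sqrt{2^jY_j}\}$.

Fix $j$. Call $i'$ \emph{light} if $2^j\beta_{i'}\le1$ and \emph{heavy} otherwise, and let $U$ be the
contribution of the light elements to $2^jY_j$. Since the square root is subadditive,
\[
\max\bigl\{1,\sqrt{2^jY_j}\bigr\}\le1+(U-1)_++
\sum_{i'\text{ heavy, in the sibling}}\sqrt{2^j\beta_{i'}} .
\]
We have $\E U\le1/2$, so $(U-1)_+\le(U-\E U)^2$. Bounding the variance of $U$ term by term gives
\[
\E\max\bigl\{1,\sqrt{2^jY_j}\bigr\}\le1+\sum_{i'\text{ light}}\beta_{i'}\,(2^j\beta_{i'})
+\sum_{i'\text{ heavy}}\beta_{i'}\,(2^j\beta_{i'})^{-1/2}.
\]
As $j$ varies, the terms of a fixed $i'$ form two geometric series, with total at most
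$(2+3.5)\beta_{i'}$. Hence $\E\sqrt G\le\exp(5.5\,\beta(M))\le e^3$.

\step{Step 4: Combining the trees.}
H\"older's inequality applied to~\eqref{eq:path}, together with~\eqref{eq:depth}, gives
\[
\bigl(\E p^{-1/6}\bigr)^6\le e^3\bigl(\E2^{J/2}\bigr)^2\bigl(\E\sqrt G\bigr)^2
\bigl(\E\sqrt\Lambda\bigr)^2\le\frac{18e^9}{\beta_i}.
\]
By the AM--GM inequality, $\bar p(i)\ge K^{-1}\prod_{r=1}^6p_{r,K}(i)^{1/6}$. The trees are
independent, so $\E[1/\bar p(i)]\le18e^9K/\beta_i=18e^9K^2/\alpha_i$. Finally, $K\le4\max\{1,L\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampler}}

If $\nu=\nu(f)=0$, then $f$ is constant and $\hat g=0$. We may therefore assume $0<\nu\le2$.

\step{Evaluations.}
We evaluate the four numbers $f(V_c)$ once. A value of $P$ then costs three evaluations and a value of
$Q$ costs six. Each bisection uses at most $d+2$ values, so the two cost at most $9d+18$ evaluations.
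They also supply $f(V_c\cup V_{\bar c})$, after which a value of $\varphi$ costs two evaluations.
The walk and the computation of $\bar p(i)$ together use at most $2d$ values of $\varphi$ in each tree,
or $24d$ evaluations. The coordinate $g_i^\pi(w)$ is a marginal of $h_c$ and costs two more.
The total is $33d+24$.

\step{Mean.}
Condition on the classes. Given $c$ and the trees, the walk returns $i\in V_c$ with probability exactly
$\bar p(i)>0$. Averaging over $c$ gives $\E\hat g_w=g^\pi(w)$. By linearity,
$\E\hat g=g^\pi(w+Q-P)=g^\pi(f)$.

\step{Second moment.}
Proposition~\ref{prop:decomp}(a) gives $\norm{\hat g_P}_2+\norm{\hat g_Q}_2\le5\nu$. For $i\in V_c$ we have
$|g_i^\pi(w)|\le\alpha_i(h_c)$. Given the classes and $c$, Lemma~\ref{lem:walk} yields
\[
\E\norm{\hat g_w}_2^2=16\sum_{i\in V_c}g_i^\pi(w)^2\,\E[1/\bar p(i)]=O\bigl(L(h_c)+L(h_c)^3\bigr).
\]
By Proposition~\ref{prop:decomp}(b), the right side has mean $O(\nu+\nu^3)$. Since $\nu\le2$, we conclude
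that $\E\norm{\hat g}_2^2=O(\nu)$. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}

\step{Step 1: An estimator for each budget.}
We construct an unbiased estimator of $g^\pi$ from $k$ evaluations, with second moment at most
$v=O(1+n2^{-k/33})$. If $k<57$, return $ng_i^\pi\mathbf e_i$ for a uniform $i$, as in~\cite{Ito}.
This uses two evaluations and has second moment $n\norm{g^\pi}_2^2\le4n$.

If $k\ge57$, put $d'=\lfloor(k-24)/33\rfloor\ge k/33-2$. Cut the order $\pi$ into
$m=\lceil n2^{-d'}\rceil$ consecutive blocks of size at most $2^{d'}$, and let $f^{(1)},\dots,f^{(m)}$ be the
minors of Lemma~\ref{lem:size}(b). Their gradients concatenate to $g^\pi$. Run
Algorithm~\ref{alg:sampler} on a uniformly chosen minor and multiply its output by $m$. The result is
unbiased, uses at most $k$ evaluations, and has second moment $m\sum_aO(\nu(f^{(a)}))=O(m)$.

\step{Step 2: Multiplicative weights.}
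Let $D_\psi$ be the Bregman divergence of $\psi(x)=\sum_i(x_i\ln x_i-x_i)$. On $[0,1]^n$ we have
$D_\psi(x',x)\ge\frac12\norm{x'-x}_2^2$. The update~\eqref{eq:mw} minimizes
$\eta\inner{\hat g_t}{x}+D_\psi(x,x_t)$ over the cube, so its optimality condition gives
\[
\eta\inner{\hat g_t}{x_{t+1}-\one_S}\le D_\psi(\one_S,x_t)-D_\psi(\one_S,x_{t+1})
-\tfrac12\norm{x_{t+1}-x_t}_2^2 .
\]
Add $\eta\inner{\hat g_t}{x_t-x_{t+1}}\le\frac{\eta^2}2\norm{\hat g_t}_2^2+\frac12\norm{x_{t+1}-x_t}_2^2$ and
sum over $t$. For $|S|\le s$ we have $D_\psi(\one_S,x_1)=|S|\ln(n/s)-|S|+s\le H:=s\ln(en/s)$.
So whenever $\E\norm{\hat g_t}_2^2\le v$ for all $t$, the choice $\eta=\sqrt{2H/(vT)}$ gives
\begin{equation}\label{eq:linear}
\E\sum_{t=1}^T\inner{\hat g_t}{x_t-\one_S}\le\sqrt{2HvT}.
\end{equation}

\step{Step 3: Returning to sets.}
By~\eqref{eq:round} and~\eqref{eq:greedy}, the mean of $f_t(S_t)-f_t(S)$ given the earlier rounds is at most
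$\inner{g^{\pi(x_t)}(f_t)}{x_t-\one_S}$. The estimator is conditionally unbiased, so~\eqref{eq:linear} bounds
$\Reg_T(S)$. \qed

\section{Proofs: Lower Bounds and Tight Characterization}\label{app:lower}

\subsection{The Hard Distribution}

Fix $\delta\in(0,1/2]$ and $\theta\in\{\pm1\}^n$. Let $\chi_i(X)$ be $1$ if $i\in X$ and $-1$ otherwise.
A sample is a pair $(i,\sigma)\in[n]\times\{\pm1\}$, drawn with probability
\[
\mu_\theta(i,\sigma)=\frac{1+\delta\sigma\theta_i}{2n}\in\Bigl[\frac1{4n},\frac3{4n}\Bigr].
\]
Its loss is the modular, $\{0,1\}$-valued function $(1+\sigma\chi_i(X))/2$. The mean loss $F_\theta$ satisfies
\[
F_\theta(X)-\min F_\theta=\frac\delta n\,\bigl|\{i:\chi_i(X)=\theta_i\}\bigr|.
\]
We draw $\theta$ uniformly, so it suffices to consider deterministic algorithms. Suppose such an algorithm
makes a bounded number of evaluations of finitely many samples. Let $\ell_j$ be the set of pairs consistent
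with all the answers it receives about sample $j$. A transcript occurs exactly when each sample lies in its
set $\ell_j$, so its probability is $\prod_j\mu_\theta(\ell_j)$.

\begin{lemma}\label{lem:info}
Suppose that $\E_\theta\sum_j1/|\ell_j|\le\Gamma$ for every $\theta$, and that $96\,\delta^2\Gamma\le n$.
Then every set $X$ determined by the transcript has $\E[F_\theta(X)-\min F_\theta]\ge\delta/4$.
\end{lemma}

\begin{proof}
Let $\theta^i$ be $\theta$ with coordinate $i$ flipped, and put
$r_i(\ell)=\mu_{\theta^i}(\ell)/\mu_\theta(\ell)\ge1/3$. Given the answers so far, a sample has law $\mu_\theta$
conditioned on its current consistent set. The value of $r_i$ at this set is therefore a martingale under
$\theta$, and $\E_\theta r_i(\ell_j)=1$.

Let $\mathrm{KL}_i$ be the Kullback--Leibler divergence between the laws of the transcript under $\theta$ and
$\theta^i$. Since $-\ln r\le(1-r)+(1-r)^2/r$,
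\[
\mathrm{KL}_i=-\E_\theta\sum_j\ln r_i(\ell_j)\le3\,\E_\theta\sum_j(r_i(\ell_j)-1)^2 .
\]
We have $r_i(\ell)=1$ unless $\ell$ contains exactly one of the pairs $(i,\pm1)$. This happens for at most
$|\ell|$ indices $i$, and for them $|r_i(\ell)-1|\le(\delta/n)/(|\ell|/4n)=4\delta/|\ell|$. Hence
$\sum_i\mathrm{KL}_i\le48\,\delta^2\Gamma\le n/2$.

By Pinsker's and Jensen's inequalities, the total variation distance $\mathrm{TV}_i$ between the two laws has
average at most $1/2$ over $i$. Also
$\Pr_\theta(\chi_i(X)=\theta_i)+\Pr_{\theta^i}(\chi_i(X)=-\theta_i)\ge1-\mathrm{TV}_i$. Averaging over $i$ and
$\theta$ shows that $\chi_i(X)=\theta_i$ with probability at least $1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let the losses be $T$ independent samples. Given the earlier rounds, the queries of round $t$ partition the $2n$
pairs into at most $m=\min\{2^k,2n\}$ nonempty sets. Each has $\mu_\theta(\ell)\le|\ell|/n$, so
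$\E_\theta[1/|\ell_t|]\le m/n$. Apply Lemma~\ref{lem:info} to each $S_t$, with $\Gamma=mT/n$ and
$\delta=\min\{1/2,\,n/\sqrt{96mT}\}$. The expected regret against the minimizer of $F_\theta$ is at least
$\delta T/4$, so some fixed sequence of losses has $\Reg_T\ge\delta T/4$. It remains to note that
$n^2/m\ge n(1+n2^{-k})/3$. \qed

\medskip
Corollary~\ref{cor:tight} follows from this theorem, Theorem~\ref{thm:regret} with $s=n$, and the trivial bound
$\Reg_T\le T$.

\subsection{Proof of Theorem~\ref{thm:stoch}}

\step{Upper bound.}
Run the learner of Theorem~\ref{thm:regret} with $k=33d+24$ on $T$ samples, and return $S_t$ for a uniform $t$.
Since $S_t$ is independent of $f_t$, the error is $O(\sqrt{s\ln(en/s)/T})$. Take $T$ of order
$s\ln(en/s)/\varepsilon^2$, with $s=n$ in the general case.

\step{Lower bound.}
Suppose an algorithm makes at most $N$ evaluations. After relabeling, it touches only samples $1,\dots,N$.
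It has at most $2^N$ transcripts, so the entropy of the transcript satisfies
\[
\E_\theta\sum_{j=1}^N\log_2\frac1{\mu_\theta(\ell_j)}\le N .
\]
All the summands are nonnegative, and one with $|\ell_j|\le\sqrt n$ is at least $\frac12\log_2n$. Hence
\[
\E_\theta\sum_{j=1}^N\frac1{|\ell_j|}\le\frac{2N}{\log_2n}+\frac N{\sqrt n}\le\frac{4N}{\log_2n}.
\]
Take $\delta=8\varepsilon\le1/2$. If $N\le n\log_2n/(384\,\delta^2)$, then Lemma~\ref{lem:info} shows that the
expected excess loss is at least $2\varepsilon$ for some $\theta$. \qed

\section{Proofs: Batched Evaluations}\label{app:batch}

\subsection{Sampling Singleton Values in One Batch}

The next lemma adapts precision sampling~\cite{MW,AKO} to functions with a small envelope.

\begin{lemma}\label{lem:sketch}
Let $h\colon2^M\to[-1,1]$ with $M\subseteq V$ and $h(\emptyset)=0$. Put $a_i=h(\{i\})$ and $L=L(h)$.
For integers $b,J\ge1$, one batch of $bJ(d+1)$ evaluations gives a random vector $\hat a$ with
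\[
\norm{\E\hat a-a}_1\le\Delta,\qquad\E\norm{\hat a}_2^2\le L+\Delta,\qquad
\text{where }\Delta=\frac{(48+2J)L^2}{b}+n2^{-J}.
\]
\end{lemma}

\begin{proof}
Draw independent uniform $\omega_i\in(0,1]$, and let $\tilde a_i=\operatorname{sign}(a_i)\one[\omega_i<|a_i|]$.
Then $\E\tilde a=a$ and $\E\norm{\tilde a}_1\le L$. It suffices to construct $\hat a\in\{0,\pm1\}^M$ with
$\E\norm{\hat a-\tilde a}_1\le\Delta$.

\step{Queries and decoding.}
Element $i$ has level $j$ if $\omega_i\in(2^{-j},2^{-j+1}]$. Discard the elements of level above $J$, which costs at
most $n2^{-J}$ in expected error. Each remaining level has $b$ buckets, and its elements choose among them
independently and uniformly. Give the elements distinct $d$-bit names, and let $E_l$ be the set of those whose $l$th
bit is one. For each bucket $U$, request $h(U)$ and all $h(U\cap E_l)$. Decode the name whose $l$th bit is one exactly
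when $|h(U\cap E_l)|>|h(U)|/2$. If it names an element $i\in U$ with $\omega_i<|h(U)|$, set
$\hat a_i=\operatorname{sign}h(U)$. All other coordinates are zero.

For an element $i$ of level $j\le J$ in bucket $U$, let $R_i=\alpha(U\setminus\{i\})$, where $\alpha=\alpha(h)$.
Call $i$ \emph{heavy} if $\alpha_i>2^{-j-1}$. Only heavy elements of a bucket can have $\tilde a_i\ne0$.
Call a heavy element \emph{isolated} if $R_i<\min\{2^{-j-2},\,|\omega_i-|a_i||\}$. We distinguish three kinds of bucket.

\step{Buckets with an isolated element $i$.}
No other element of $U$ is heavy. Since $|h(U)-a_i|\le R_i$, the numbers $|h(U)|$ and $|a_i|$ lie on the same side of
$\omega_i$. If $|h(U)|\le2^{-j}$, then both $\hat a$ and $\tilde a$ vanish on $U$. Otherwise $|h(U)|>4R_i$.
The value $h(U\cap E_l)$ is within $R_i$ of $h(U)$ if $i\in E_l$, and within $R_i$ of zero if not. So the name and the
sign are decoded correctly. These buckets contribute no error.

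\step{Buckets with heavy elements, none of them isolated.}
The error is at most twice the number of heavy elements. Given that $i$ has level $j$, the variable $R_i$ is independent
of $\omega_i$ and has mean at most $L2^{-j}/b$. Thus $i$ is heavy but not isolated with probability at most
\[
\sum_{j:\,2^{-j}<2\alpha_i}\Bigl(2^{-j}\,\frac{4L}b+\frac{2L2^{-j}}b\Bigr)\le\frac{24\,\alpha_iL}b .
\]
These buckets contribute at most $48L^2/b$ in expectation.

\step{Buckets with no heavy element.}
The error is at most one, and it is zero unless $\alpha(U)>2^{-j}$. In that case
\[
\sum_{i,i'\in U,\ i\ne i'}\alpha_i\alpha_{i'}\ge\alpha(U)\bigl(\alpha(U)-2^{-j-1}\bigr)\ge\tfrac12\,4^{-j}.
\]
The left side has mean at most $(L2^{-j}/b)^2$, so this event has probability at most $2L^2/b^2$. The $bJ$ buckets
together contribute at most $2JL^2/b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:batch}}

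Put $\lambda=\ln(n/\rho)$. We may assume $\rho\lambda^2\le1$, since otherwise the bound follows from $\Reg_T\le T$.
The learner uses~\eqref{eq:mw} with $s=n$. Fix a round, and write $x=x_t$ and $f=f_t$.

\step{Step 1: Smoothing.}
Let $y=x+\rho\xi$, where the $\xi_i$ are independent standard logistic variables. Then $\E\norm\xi_\infty=O(\log n)$.
Let $\bar g=\E g^{\pi(y)}$. Every gradient has $\ell_1$ norm at most two, so~\eqref{eq:greedy} gives
$\inner{g^{\pi(x)}}x\le\inner{g^{\pi(y)}}x+4\rho\norm\xi_\infty$. Hence, for every $S$,
\begin{equation}\label{eq:smooth}
\E f(S_t)-f(S)\le\inner{\bar g}{x-\one_S}+O(\rho\lambda).
\end{equation}
Let $p_i(\tau)=\Pr(y_i>\tau)$, so that $|p_i'|=p_i(1-p_i)/\rho$. Let $B_\tau$ contain each $i$ independently with
probability $p_i(\tau)$. Conditioning on $y_i=\tau$ shows that
\begin{equation}\label{eq:coarea}
\bar g_i=\int_\R|p_i'(\tau)|\,\E\,\partial_if(B_\tau)\,d\tau,\qquad
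\sum_i\int_\R|p_i'(\tau)|\,\E|\partial_if(B_\tau)|\,d\tau=\E\norm{g^{\pi(y)}}_1\le2 .
\end{equation}
The second relation holds for any independent variables $y_i$ with densities.

\step{Step 2: The estimator.}
Draw $\tau$ uniformly from $[-1,2]$. Place each $i$ independently in $B$ with probability $p_i=p_i(\tau)$, in $M$ with
probability $p_i(1-p_i)/2$, and in $D$ otherwise. Apply Lemma~\ref{lem:sketch} to $h(Z)=f(B\cup Z)-f(B)$, with
$b=\lceil1/\rho\rceil$ and $J=\lceil\log_2(n/\rho^2)\rceil$. Return $\hat g=(6/\rho)\hat a$, extended by zero outside $M$.
This uses $O(\lambda^2/\rho)$ queries, all chosen before any value of $f$ is seen.

\step{Step 3: The envelope is small on average.}
The set $B\cup M$ contains $i$ with probability $q_i=p_i+p_i(1-p_i)/2$. As a function of $\tau\in\R$, this decreases from
one to zero, and $\Pr(i\in M)=\rho|p_i'|/2\le\rho|q_i'|$. We have
$\alpha_i(h)\le|\partial_if(B)|+|\partial_if(B\cup M)|$, and neither term depends on where $i$ is placed.
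Applying the second relation in~\eqref{eq:coarea} to $p$ and to $q$ gives
\[
\E L(h)\le\tfrac13(\rho+2\rho)=\rho .
\]
For each $\tau$, Lemma~\ref{lem:minor} applies and gives $\E e^{L(h)/12}\le2$. Splitting the expectation at
$L(h)=24\ln(1/\rho)$ yields $\E L(h)^2=O(\rho\lambda)$. Therefore $\E\Delta=O(\rho^2\lambda^2)$.

\step{Step 4: Bias and second moment.}
By the computation behind~\eqref{eq:coarea}, the mean of $(6/\rho)a_i$ is
$\E\bigl[g_i^{\pi(y)}\one[-1\le y_i\le2]\bigr]$. This vector is within
$2\Pr(\rho\norm\xi_\infty>1)=O(\rho\lambda)$ of $\bar g$ in $\ell_1$ norm. Lemma~\ref{lem:sketch} now gives
\[
\norm{\E\hat g-\bar g}_1=O(\rho\lambda^2),\qquad
\E\norm{\hat g}_2^2\le\frac{36}{\rho^2}\,(\rho+\E\Delta)=O(1/\rho).
\]
Since $\norm{x-\one_S}_\infty\le1$, summing~\eqref{eq:smooth} over the rounds and applying~\eqref{eq:linear} with $H=n$
proves the theorem. \qed

\section{Extended Related Work}

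\begin{table}[ht]
\centering\small
\caption{Stochastic submodular minimization to error $\varepsilon$.}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Approach} & \textbf{Values per sample} & \textbf{Samples} & \textbf{Total evaluations}\\
\midrule
Hazan and Kale~\cite{HK} & $n+1$, batched & $O(n/\varepsilon^2)$ & $O(n^2/\varepsilon^2)$\\
Ito~\cite{Ito} & $2\le k\le n$, batched & $O(n^2/(k\varepsilon^2))$ & $O(n^2/\varepsilon^2)$\\
Theorem~\ref{thm:batch} & $\widetilde O(1/\varepsilon)$, batched & $\widetilde O(n/\varepsilon^3)$
& $\widetilde O(n/\varepsilon^4)$\\
Theorem~\ref{thm:stoch} & $O(\log n)$, sequential & $O(n/\varepsilon^2)$ & $\Theta(n\log n/\varepsilon^2)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Online submodular minimization.}
The reduction to online linear optimization through level sets is due to Hazan and Kale~\cite{HK}. When only the value of
the played set is observed, exploration is charged as loss and the problem is different; see~\cite{HK,Fokkema}.
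Farzin, Braun and Shames~\cite{FBS} study zeroth-order methods under bandit feedback. Li et al.~\cite{Li} count switches of
Lov\'asz cell under full information and exploit the overlap between the chains of nearby cells. The same overlap underlies
Lemma~\ref{lem:size}(b), since reordering one block leaves the rest of the chain unchanged.

\paragraph{Approximate minimization of a fixed function.}
The bounds $\widetilde O(n^{5/3}/\varepsilon^2)$, $\widetilde O(n^{3/2}/\varepsilon^2)$ and $\widetilde O(n/\varepsilon^2)$
were proved in~\cite{CLSW}, \cite{HRRS} and~\cite{ALS}, respectively. The observation that a one-directional move changes the
gradient with known signs, and its use in a binary search, come from this line of work. Sparse minimizers of a fixed function
are also treated in~\cite{CLSW,ALS}.

\paragraph{Influences of submodular functions.}
A bounded submodular function has constant total influence on average over the cube, and is close to a function of few
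variables; see Feldman and Vondr\'ak~\cite{FV}, who also examine marginals at random sets. Lemma~\ref{lem:minor} is a statement
of the same kind about the worst-case marginals of a random minor.

\paragraph{Sampling from linear measurements.}
For modular functions, our sampling problem is close to $\ell_1$ sampling in data streams, where isolating an element by random
subsampling is standard~\cite{MW,AKO}. Those methods use linear measurements with real coefficients, which a value oracle does
not provide for $g^\pi$. Weighting a sample by its probability under a mixture of proposals, as in~\eqref{eq:pbar}, is the
balance heuristic of Veach and Guibas~\cite{VG}.

\end{document}
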